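# Strong Convergence and a Sharp Logarithmic Residual Bound for Equilibrium Problems and Nonspreading Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Halpern-type iteration of Plubtieng and Chornphrom for a monotone equilibrium problem and a nonspreading mapping that have a common solution. The relaxation parameters are only required to lie in $[0,b]$ with $b<1$. For slowly varying resolvent parameters $r_n$, we bound the residual of the last iterate uniformly over all problems. For constant $r_n$ and regularly decreasing anchor weights $\alpha_n$, such as $\alpha_n=(n+1)^{-\theta}$ with $0<\theta\le1$, we show that the worst-case residual has exact order $1/\sqrt{\log(1/\alpha_n)}$. The same estimate gives strong convergence whenever $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/r_n^2\to0$.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem of a bifunction $F:C\times C\to\mathbb R$ asks for a point of
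$$EP(F)=\{x\in C: F(x,y)\ge0\ \text{for all }y\in C\}.$$
It includes convex minimization and variational inequalities [2]. A mapping $S:C\to C$ is *nonspreading*, in the sense of Kohsaka and Takahashi [11], if
$$2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|x-Sy\|^2\qquad(x,y\in C).\tag{1.1}$$
Firmly nonexpansive mappings have this property, but so do some discontinuous mappings. We look for a point of $\Omega=\operatorname{Fix}(S)\cap EP(F)$.

Anchored iterations go back to Halpern [8], and S. Takahashi and W. Takahashi [20] combined them with the resolvent $T_r$ of $F$ and a nonexpansive mapping. For nonspreading $S$, Plubtieng and Chornphrom [16] proposed the scheme
$$u_n=T_{r_n}x_n,\qquad y_n=\alpha_nu+(1-\alpha_n)u_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)Sy_n,\tag{1.2}$$
where $u,x_1\in C$. Their main theorem states that $x_n\to P_\Omega u$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<a\le\beta_n\le b<1$, $\liminf r_n>0$, and all three parameter sequences have bounded variation.

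Kurokawa and Takahashi [12] asked whether Halpern's iteration converges for nonspreading mappings. Chuang, Lin and Takahashi [4] gave a partial answer through a related scheme for quasi-nonexpansive mappings; see also [5]. These results rely on averaging the mapping with the identity. Recently Sulaver [18] showed, for strongly quasi-nonexpansive mappings, that a lower bound on $r_n$ can be replaced by $\alpha_n/r_n^2\to0$, and that the exponent $2$ is sharp. All these convergence theorems are qualitative.

Rates are available for nonexpansive mappings. With suitable weights, the residual of Halpern's iteration is $O(1/n)$ [3, 14, 17], and the residuals of an alternating scheme for two mappings are $O(1/\sqrt n)$ [13]. The usual argument compares consecutive steps by means of $\|Sy_n-Sy_{n-1}\|\le\|y_n-y_{n-1}\|$. This inequality also appears in [16, (3.6)], but a nonspreading mapping need not satisfy it. We know of no earlier rate for (1.2) with nonspreading $S$.

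In this paper we estimate the residual
$$\rho_n=\|x_n-T_{r_n}x_n\|+\|x_n-Sx_n\|$$
under the standard conditions (A1)–(A4) on $F$, assuming $\Omega\neq\emptyset$ and $0\le\beta_n\le b<1$. Theorem 3.1 shows that $\rho_n=O(1/\sqrt{\log N})$ if the anchor weights and the increments of $\log r_k$ are at most $1/N$ in size during the last $N$ steps. The constant depends only on $b$ and on the distances of $x_1$ and $u$ from a solution. The theorem also gives the strong convergence stated in [16] without the three variation conditions and without a positive lower bound on $\beta_n$, under Sulaver's ratio condition on $r_n$.

Theorem 3.2 shows that the logarithmic bound is attained for constant $r_n$ and regularly decreasing $\alpha_n$. For instance, when $\alpha_n=1/(n+1)$, $\beta_n=1/2$ and $r_n=1$, the worst-case residual has exact order $1/\sqrt{\log n}$.

Several ideas in the proofs have precedents. Suzuki [19] iterated inequalities like (1.1) over pairs of Picard iterates to obtain asymptotic regularity. Random walks were used to bound residuals of Mann's iteration in [1, 7]. We also use the reflection argument of Karlin and McGregor [10] and a selection of indices in the manner of Maingé [15]. The main new ingredients are the doubling inequality (2.13) and the construction in Lemma 2.7.

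## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_\Omega$ for the metric projection onto $\Omega$.

**Lemma 2.1** (see [9, 11]). *A mapping $S:C\to C$ is nonspreading if and only if*
$$\|Sx-Sy\|^2\le\|x-y\|^2+2\langle x-Sx,y-Sy\rangle\qquad(x,y\in C).\tag{2.1}$$
*If such a mapping has a fixed point, then $\operatorname{Fix}(S)$ is closed and convex, and $\|Sx-p\|\le\|x-p\|$ for $x\in C$ and $p\in\operatorname{Fix}(S)$. Moreover, $v_k\rightharpoonup v$ and $v_k-Sv_k\to0$ imply $v\in\operatorname{Fix}(S)$.*

We impose the following conditions on $F$:

- (A1) $F(x,x)=0$ for all $x\in C$;
- (A2) $F(x,y)+F(y,x)\le0$ for all $x,y\in C$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for all $x,y,z\in C$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.

**Lemma 2.2** (see [2, 6, 20]). *Assume (A1)–(A4). For $r>0$ and $x\in H$ there is a unique $T_rx\in C$ such that*
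$$F(T_rx,y)+\tfrac1r\langle y-T_rx,T_rx-x\rangle\ge0\qquad(y\in C).$$
*The mapping $T_r$ is firmly nonexpansive, and $\operatorname{Fix}(T_r)=EP(F)$ is closed and convex. Furthermore,*
$$\Big\langle T_rx-T_sy,\frac{x-T_rx}{r}-\frac{y-T_sy}{s}\Big\rangle\ge0\qquad(x,y\in H,\ r,s>0).\tag{2.2}$$
*If $T_{r_k}v_k\rightharpoonup v$ and $(v_k-T_{r_k}v_k)/r_k\to0$, then $v\in EP(F)$.*

Inequality (2.2) follows by adding two defining inequalities and using (A2). The last assertion is stated in this form in [18, Lemma 2.3].

For two pairs $(y,z)$ and $(y',z')$, put $e=y-z$, $e'=y'-z'$ and
$$\Delta=\|z-y'\|^2+\|z'-y\|^2-2\|z-z'\|^2.$$
Thus (1.1) says that $\Delta\ge0$ on the graph of $S$. Expanding the squares gives
$$\Delta=2\langle z-z',e-e'\rangle+\|e\|^2+\|e'\|^2\tag{2.3}$$
and
$$\Delta=(\|y\|^2-\|z\|^2)+(\|y'\|^2-\|z'\|^2)-2\big(\langle z,e'\rangle+\langle z',e\rangle\big).\tag{2.4}$$

**Lemma 2.3.** *Let $\emptyset\ne U\subset H$, and let $S:U\to H$ satisfy (1.1) on $U$. Then $S$ extends to a nonspreading mapping of $H$ into itself.*

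*Proof.* By Zorn's lemma, it suffices to add one point $x\notin U$. For $y\in U$, write $z=Sy$ and $e=y-z$, and let $\mathbf 1_y$ be the corresponding unit vector of $\ell^2(U)$. By (2.3), the assignment
$$(z,e,\|e\|\mathbf 1_y)\mapsto z-e$$
is nonexpansive. The Kirszbraun–Valentine theorem [21] extends it to a nonexpansive mapping $\Psi:H\oplus H\oplus\ell^2(U)\to H$. The point $v=\Psi(x,0,0)$ satisfies $\|v-z+e\|^2\le\|x-z\|^2+2\|e\|^2$. By the parallelogram law, this reads $2\|v-z\|^2\le\|v-y\|^2+\|x-z\|^2$. So we may put $Sx=v$. ∎

The next three lemmas share the following setting, which will describe the iteration read backwards in time. Fix $b\in[0,1)$, $\eta\geq 0$ and points $X_0,\dots,X_N\in H$. For $0\le i<N$, let $\gamma_i\in[1-b,1]$, $\ell_i\ge0$ and $q_i\in H$ with $\|q_i\|\le3\sqrt{\ell_i}$. Put
$$W_i=\frac{X_{i+1}-X_i}{\gamma_i},\qquad d(i,j)=\|X_i-X_j\|^2.$$
We assume that, for $0\le i,j<N$,
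$$\begin{aligned}&\frac{d(i+1,j)-d(i,j)}{\gamma_i}+\frac{d(i,j+1)-d(i,j)}{\gamma_j}\\&\qquad\ge\ell_i+\ell_j-4\sqrt{\ell_i\ell_j}+\langle W_i,q_j\rangle+\langle W_j,q_i\rangle-\eta.\end{aligned}\tag{2.5}$$
Define
$$\tau(k)=\sum_{i<k}\gamma_i,\quad L(k)=\sum_{i<k}\gamma_i\ell_i,\quad Q(k)=\sum_{i<k}\gamma_i\sqrt{\ell_i},\quad D(k)=\max_{i,j\le k}d(i,j).$$
These functions are nondecreasing, and $Q(k)^2\le kL(k)$. Let $c_{\nu,k}$ be the mean of $X_\nu,\dots,X_{k-1}$ with weights $\gamma_i$, and let
$$V(k)=\frac1{\tau(k)}\sum_{i<k}\gamma_i\|X_i-c_{0,k}\|^2.$$
The letter $K$ denotes positive constants that depend only on $b$ and may change from line to line.

**Lemma 2.4.** *For integers $1\le a\le h\le N$,*
$$L(a)\le V(h)+K\Big[\frac ahL(h)+\frac{Q(h)^2+D(h)}a+\eta h\Big].\tag{2.6}$$
*If $4h\le N$, then*
$$D(h)\le K\Big[V(4h)+L(4h)+\sqrt{D(4h)L(4h)}+\eta h\Big].\tag{2.7}$$

*Proof.* Let $0\le\nu<k\le N$ and $t=\tau(k)-\tau(\nu)$. Multiply (2.5) by $\gamma_i\gamma_j$ and sum over $\nu\le i,j<k$. The left side telescopes to $2t(\|X_k-c_{\nu,k}\|^2-\|X_\nu-c_{\nu,k}\|^2)$. Since $\sum_{\nu\le i<k}\gamma_iW_i=X_k-X_\nu$, we obtain
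$$\|X_\nu-c_{\nu,k}\|^2+L(k)-L(\nu)\le\|X_k-c_{\nu,k}\|^2+\frac{2Q(k)^2+3\sqrt{D(k)}\,Q(k)}t+\eta k.\tag{2.8}$$

For $a\le k<h$, the updating formula for a variance and (2.8) with $\nu=0$ give
$$\begin{aligned}\tau(k+1)V(k+1)-\tau(k)V(k)&=\gamma_k\frac{\tau(k)}{\tau(k+1)}\|X_k-c_{0,k}\|^2\\&\ge\gamma_k\Big(L(a)-K\frac{Q(h)^2+D(h)}a-\eta h\Big).\end{aligned}$$
Summing over these $k$ and dividing by $\tau(h)$ proves (2.6).

For (2.7), put $c=c_{0,4h}$. Some $k\in[2h,4h)$ satisfies $\|X_k-c\|^2\le KV(4h)$. For $\nu\le h$ we have $t\ge(1-b)h$, so Jensen's inequality gives $\|c_{\nu,k}-c\|^2\le KV(4h)$. Now (2.8) and $Q(k)^2\le4hL(4h)$ bound $\|X_\nu-c\|^2$ by the right side of (2.7), for every $\nu\le h$. This proves (2.7). ∎

**Lemma 2.5.** *For integers $1\le a\le h$ and $2h\le m\le N$,*
$$V(h)\le L(m)-L(a)+K\Big[\frac ahL(m)+\frac h{\sqrt m}D(m)+\frac{\sqrt{D(m)}\,Q(m)}h+\eta m\Big].\tag{2.9}$$

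*Proof.* Let $I_t,J_t$ be independent continuous-time Markov chains on $\{0,\dots,m\}$. Each starts at $i<h$ with probability $\gamma_i/\tau(h)$, jumps from $i$ to $i+1$ at rate $1/\gamma_i$, and is absorbed at $m$. The expected time that either chain spends at $i<m$ is $\gamma_i\mathbb P(I_0\le i)$. Let $\kappa$ be the first time at which the chains meet or one of them reaches $m$. Then $\mathbb E\kappa\le m$.

Within this proof set $W_m=q_m=0$, and put $\Phi(i,j)=\langle W_i,q_j\rangle+\langle W_j,q_i\rangle$. The left side of (2.5) is the generator of $(I,J)$ applied to $d$. Dynkin's formula and $4\sqrt{\ell_i\ell_j}\le2\ell_i+2\ell_j$ give
$$\begin{aligned}2V(h)=\mathbb E\,d(I_0,J_0)\le{}&D(m)\,\mathbb P(I_\kappa\ne J_\kappa)+2\,\mathbb E\int_0^\kappa\ell_{I_t}\,dt\\&-\mathbb E\int_0^\kappa\Phi(I_t,J_t)\,dt+\eta m.\end{aligned}\tag{2.10}$$
From the occupation times,
$$\mathbb E\int_0^\kappa\ell_{I_t}\,dt\le L(m)-L(a)+\frac{\tau(a)}{\tau(h)}L(a).$$
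It remains to estimate the first and third terms of (2.10).

*The first term.* By symmetry, it suffices to condition on $I_0=i<J_0=j$. Let $\zeta_I,\zeta_J$ be the times at which the chains reach $m$. If $I_\kappa\ne J_\kappa$, then $\zeta_I>\zeta_J$. On the event $I_\kappa=J_\kappa$, the variable $\zeta_I-\zeta_J$ is symmetric. Hence $\mathbb P(I_\kappa\ne J_\kappa)=\mathbb E\operatorname{sgn}(\zeta_I-\zeta_J)$.

Write $\zeta_I=U+Y$ and $\zeta_J=Y'$, where $U$ is the passage time from $i$ to $j$ and $Y,Y'$ are passage times from $j$ to $m$. These variables are independent, $\mathbb EU\le h$, and
$$\mathbb E\operatorname{sgn}(U+Y-Y')=\mathbb P(|Y-Y'|<U).$$
The variable $Y$ is a sum of $k=m-j\ge m/2+1$ independent exponential variables with means at least $1-b$. The modulus of its characteristic function at $\omega$ is therefore at most
$$(1+(1-b)^2\omega^2)^{-k/2}\le\big(1+\tfrac k2(1-b)^2\omega^2\big)^{-1}.$$
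By Fourier inversion, the density of $Y$ is at most $K/\sqrt m$. Thus
$$\mathbb P(I_\kappa\ne J_\kappa)\le Kh/\sqrt m.\tag{2.11}$$

*The third term.* The chains keep their order until they meet. Exchanging them after their first meeting preserves their joint law and the symmetric function $\Phi$. Since $\Phi$ vanishes when either argument is $m$, it follows that
$$\begin{aligned}\mathbb E[\Phi(I_t,J_t);t<\kappa]&=\mathbb E[\operatorname{sgn}(J_0-I_0)\operatorname{sgn}(J_t-I_t)\Phi(I_t,J_t)]\\&=2\,\mathbb E[\operatorname{sgn}(J_0-I_0)\operatorname{sgn}(J_t-I_t)\langle W_{I_t},q_{J_t}\rangle].\end{aligned}$$
Condition on $J_0=j_0$ and $J_t=j$, and put
$$g(i)=\sum_{k<i}\operatorname{sgn}(j-k)(X_{k+1}-X_k)\qquad(0\le i\le m).$$
The range of $g$ has diameter at most $2\sqrt{D(m)}$. If $\mathcal G$ is the generator of one chain, then $\mathcal Gg(i)=\operatorname{sgn}(j-i)W_i$. The function $g_t=e^{t\mathcal G}g$ takes values in the convex hull of the range of $g$. Since $\mathcal G$ commutes with $e^{t\mathcal G}$,
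$$\mathbb E[\operatorname{sgn}(j_0-I_0)\operatorname{sgn}(j-I_t)W_{I_t}]=\frac1{\tau(h)}\sum_{i<h}\operatorname{sgn}(j_0-i)\big(g_t(i+1)-g_t(i)\big).$$
The sum splits into at most two telescoping sums, so this vector has norm at most $4\sqrt{D(m)}/\tau(h)$. Consequently,
$$\Big|\mathbb E\int_0^\kappa\Phi(I_t,J_t)\,dt\Big|\le\frac{8\sqrt{D(m)}}{\tau(h)}\int_0^\infty\mathbb E\|q_{J_t}\|\,dt\le\frac{24\sqrt{D(m)}\,Q(m)}{\tau(h)}.\tag{2.12}$$
Substituting these estimates in (2.10) proves (2.9). ∎

**Lemma 2.6.** *If $N\ge2$, then*
$$\ell_0+\|W_0\|^2\le K\Big[\frac{L(N)+D(N)}{\log N}+\eta N\Big].$$

*Proof.* Let $k\ge1$ and $P\ge3$ be integers such that $k'=4^{P^4}P^6k^2\le N$. Write $L'=L(k')$ and $D'=D(k')$. We first prove
$$2L(k)\le L'+\frac KP(L'+D')+K\eta N.\tag{2.13}$$

Hardy's inequality gives $\sum_{j\ge1}Q(\min\{j,k'\})^2/j^2\le4L'$. For $h\le k'$, the terms with $h\le j<2h$ contribute at least $Q(h)^2/(4h)$. Hence $\sum Q(h)^2/h\le16L'$ along any sequence of integers in $[1,k']$ in which each term is at least twice the preceding one.

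Apply this to $h_\nu=2^\nu P^2k$ and to $m_\nu=P^2h_\nu^2$, where $0\le\nu<P^4$. For one of the pairs $(h,m)=(h_\nu,m_\nu)$ we have
$$\frac{Q(h)^2}h+\frac{Q(m)^2}m\le\frac{32L'}{P^4}.$$
Put $a=h/P\ge Pk$. Then
$$\frac ah=\frac h{\sqrt m}=\frac1P,\qquad\frac{Q(h)^2}a\le\frac{32L'}{P^3},\qquad\frac{D(h)}a\le\frac{D'}P,\qquad\frac{Q(m)}h\le\frac{6\sqrt{L'}}P.$$
Combining (2.6) with (2.9), and using $L(k)\le L(a)$, gives (2.13).

Next let $3\le M\le P$ be an integer. Use (2.9) with $(a,h,m)=(1,4k,16M^2k^2)$, and insert the result in (2.7). This gives
$$D(k)\le K\Big[L'+\frac{D'}M+M\sqrt{D'L'}+\eta N\Big]\le K\Big[\frac{D'}M+M^3L'+\eta N\Big],$$
with $K$ independent of $M$. Fix $M=M(b)$ large enough. Then there is $K_0=K_0(b)\geq 1$ such that
$$D(k)\le\tfrac14D'+K_0(L'+\eta N)\qquad\text{whenever }P\ge M.$$
Together with (2.13), this shows that $\Theta(k)=\max\{L(k),D(k)/(4K_0)\}$ satisfies
$$\Theta(k)\le\tfrac12\Big(1+\frac KP\Big)\Theta(k')+K\eta N.\tag{2.14}$$

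Finally, put $k_0=1$, $P_t=M(t+1)^2$ and $k_{t+1}=4^{P_t^4}P_t^6k_t^2$. Then $\sum1/P_t<\infty$. Also $\log k_{t+1}\le2\log k_t+K(t+1)^8$, so $\log k_t\le K2^t$. Let $t$ be the largest index with $k_t\le N$. Then $\log N\le K2^t$, and iterating (2.14) gives
$$\Theta(1)\le K\big(2^{-t}\Theta(N)+\eta N\big).$$
Since $L(1)=\gamma_0\ell_0$ and $D(1)=\gamma_0^2\|W_0\|^2$, the lemma follows. ∎

The last lemma is used for the lower bound. Let $A_0$ be the rotation of $\mathbb R^2$ through $\pi/2$, and put $G=(\mathrm{Id}+A_0)^{-1}$. Then
$$\|Gv\|^2=\|v-Gv\|^2=\langle Gv,v\rangle=\tfrac12\|v\|^2\qquad(v\in\mathbb R^2).\tag{2.15}$$

**Lemma 2.7.** *There is an absolute constant $\sigma_*\ge3$ with the following property. Given $\gamma_1,\dots,\gamma_n\in(0,1]$, there are a finite-dimensional Hilbert space $E$ and points $\hat x_1,\dots,\hat x_{n+1}\in E\oplus\mathbb R^2$ such that the vectors*
$$\hat y_i=(\mathrm{Id}\oplus G)\hat x_i,\qquad\hat z_i=\hat x_i+\frac{\hat x_{i+1}-\hat x_i}{\gamma_i},\qquad\hat e_i=\hat y_i-\hat z_i$$
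*satisfy:*

1. *$\|\hat z_i\|\le\|\hat y_i\|$ for $i\le n$;*
2. *$\langle\hat z_i,\hat e_j\rangle+\langle\hat z_j,\hat e_i\rangle\le0$ for $i,j\le n$;*
3. *$\|\hat x_i\|^2\le\log(\sigma_*+n+1-i)$ for $i\le n+1$, and $\|\hat x_n-\hat y_n\|^2\ge1/(8\sigma_*)$.*

*Proof.* We sample a smooth curve. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth $\varphi\ge0$ supported in $[0,1]$ with $\|\varphi\|_{L^2}=1$. The implied constants below depend only on these two functions.

*The curve.* For real $k\ge3$ and $\sigma>1$, put
$$h_k=\frac{e^k}k,\qquad\psi(k)=2k-3\log k,\qquad a_k(\sigma)=\chi(\log\sigma-k)\,\chi(\psi(k)-\log\sigma),$$
$$Z_k(\sigma)=(1-k^{-1/2})^{1/2}a_k(\sigma)\,\varphi(\,\cdot-\sigma/h_k)\in L^2(\mathbb R).$$
Regard $Z(\sigma)=(Z_k(\sigma))_{k\ge3}$ as an element of $L^2([3,\infty)\times\mathbb R)$. From now on $\sigma$ is large and $s=\log\sigma$.

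The function $Z_k$ and its derivatives vanish at $\sigma$ unless $k<s<\psi(k)$. In particular, $\|Z(\sigma)\|^2\le s-3$. For $\nu=0,1,2$ we have $|a_k^{(\nu)}(\sigma)|=O(\sigma^{-\nu})$ and $\|Z_k^{(\nu)}(\sigma)\|=O(h_k^{-\nu})$. Since $\psi'\ge1$ and $h_k^{-2}=e^{-\psi(k)}/k$,
$$\int_{\psi(k)\ge s-1}h_k^{-2}\,dk=O\Big(\frac1{\sigma s}\Big).\tag{2.16}$$

Put $B(\sigma,\tilde\sigma)=\langle Z'(\sigma),Z(\tilde\sigma)\rangle+\langle Z(\sigma),Z'(\tilde\sigma)\rangle$. Translation invariance of the inner product gives
$$B(\sigma,\tilde\sigma)=\int_3^\infty(1-k^{-1/2})\big[a_k'(\sigma)a_k(\tilde\sigma)+a_k(\sigma)a_k'(\tilde\sigma)\big]\omega_k\,dk.$$
Here $\omega_k=\langle\varphi(\cdot-\sigma/h_k),\varphi(\cdot-\tilde\sigma/h_k)\rangle$ lies in $[0,1]$, and equals $1$ if $\tilde\sigma=\sigma$.

Suppose that $\sigma\le\tilde\sigma\le\sigma+2\sigma/s$. The bracket then differs from $(a_k^2)'(\sigma)$ by $O(1/(\sigma s))$, and both vanish outside a set of $k$ of measure at most $4$. For large $s$,
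$$\sigma(a_k^2)'(\sigma)=(\chi^2)'(s-k)-(\chi^2)'(\psi(k)-s).$$
On the support of the first term, $k=s+O(1)$. On that of the second, $k=s/2+O(\log s)$ and $\psi'(k)=2+O(1/s)$. Therefore
$$\int_3^\infty(1-k^{-1/2})(\chi^2)'(s-k)\,dk=1-s^{-1/2}+O(1/s),$$
$$\int_3^\infty(1-k^{-1/2})(\chi^2)'(\psi(k)-s)\,dk=\tfrac12-(2s)^{-1/2}+O(1/s).$$
Both integrands are nonnegative, so
$$\sigma B(\sigma,\sigma)=\tfrac12-(1-2^{-1/2})s^{-1/2}+O(1/s),\tag{2.17}$$
$$\sigma B(\sigma,\tilde\sigma)\le1-s^{-1/2}+O(1/s)\qquad(\sigma\le\tilde\sigma\le\sigma+2\sigma/s).\tag{2.18}$$

*The points.* Fix a unit vector $v\in\mathbb R^2$ and put
$$\xi(\sigma)=\Big(\frac{1-\frac45(\log\sigma)^{-1/2}}\sigma\Big)^{1/2},\qquad\sigma_i=\sigma_*+\sum_{j=i}^n\gamma_j,\qquad\hat x_i=\big(Z(\sigma_i),\xi(\sigma_i)v\big).$$
Let $E$ be the span of the $Z(\sigma_i)$. Property 3 holds for large $\sigma_*$, by (2.15).

Let $i,j\le n$ with $\sigma:=\sigma_i\le\sigma_j$. Denote by $\Pi_E$ and $\Pi_2$ the contributions of $E$ and $\mathbb R^2$ to $\langle\hat z_i,\hat e_j\rangle+\langle\hat z_j,\hat e_i\rangle$.

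The $k$-component of $\hat e_i$ is the mean of $Z_k'$ over $[\sigma_{i+1},\sigma_i]$, so it equals $Z_k'(\sigma_i)+O(h_k^{-2})$. The $k$-component of $\hat z_i$ is $Z_k(\sigma_i)+O(h_k^{-1})$. The same estimates hold for $j$. The components with index $i$ vanish unless $k\le s$ and $\psi(k)\ge s-1$. By (2.16),
$$\Pi_E=B(\sigma_i,\sigma_j)+O(1/(\sigma s)).\tag{2.19}$$
The planar component of $\hat z_i$ is $\xi(\sigma_i)(1+O(1/\sigma_i))v$. By (2.15),
$$\Pi_2=-\xi(\sigma_i)\xi(\sigma_j)(1+O(1/\sigma)).\tag{2.20}$$

For property 1, the contribution of $E$ to $\|\hat y_i\|^2-\|\hat z_i\|^2=2\langle\hat z_i,\hat e_i\rangle+\|\hat e_i\|^2$ is at least $\Pi_E$ with $j=i$. The planar contribution is $-\xi(\sigma)^2/2+O(\sigma^{-2})$. So (2.17) and (2.19) give
$$\sigma\big(\|\hat y_i\|^2-\|\hat z_i\|^2\big)\ge\big(2^{-1/2}-\tfrac35\big)s^{-1/2}+O(1/s),$$
which is positive for large $\sigma_*$.

For property 2, suppose first that $\sigma_j\le\sigma+2\sigma/s$. Then (2.18)–(2.20) give
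$$\sigma(\Pi_E+\Pi_2)\le-\tfrac15s^{-1/2}+O(1/s),$$
which is negative for large $\sigma_*$. Otherwise $\sigma_j-1-\sigma>\sigma/s\ge h_k$ for all $3\le k\le s$. The relevant translates of $\varphi$ then have disjoint supports, so $\Pi_E=0$, while $\Pi_2<0$. ∎

## 3. Main Results

We first prove the residual bound and strong convergence, and then show that the bound is sharp.

**Theorem 3.1.** *Let $F$ satisfy (A1)–(A4), let $S:C\to C$ be nonspreading, and suppose that $\Omega=\operatorname{Fix}(S)\cap EP(F)\ne\emptyset$. Let $u,x_1\in C$, and generate $\{x_n\}$ by (1.2) with*
$$\alpha_n\in[0,1],\qquad0\le\beta_n\le b<1,\qquad r_n>0.$$

*(i) Let $p\in\Omega$ and $R=\max\{\|x_1-p\|,\|u-p\|\}$. Suppose that the integers $2\le N\le n$ satisfy*
$$\alpha_k\le\frac1N\quad(n-N<k\le n),\qquad\Big|\log\frac{r_{k+1}}{r_k}\Big|\le\frac1N\quad(n-N<k<n).$$
*Then, with a constant $K$ depending only on $b$,*
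$$\|x_n-T_{r_n}x_n\|+\|x_n-Sx_n\|\le\frac{KR}{\sqrt{\log N}}.\tag{3.1}$$

*(ii) If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/r_n^2\to0$, then $\{x_n\}$ converges strongly to $P_\Omega u$.*

*Proof.* Fix $p\in\Omega$, define $R$ as in (i), and put
$$\gamma_n=1-\beta_n,\qquad f_n=x_n-u_n,\qquad w_n=x_n-Sy_n,$$
$$\ell_n=\|f_n\|^2+\beta_n\|w_n\|^2,\qquad q_n=2(f_n-\beta_nw_n).$$
Then $x_{n+1}=x_n-\gamma_nw_n$ and $\|q_n\|\le3\sqrt{\ell_n}$.

*Step 1. Boundedness and descent.* By Lemmas 2.1 and 2.2 and induction, the points $x_n,u_n,y_n,Sy_n$ lie in the closed ball with center $p$ and radius $R$. Firm nonexpansiveness of $T_{r_n}$ gives
$$\|Sy_n-p\|^2\le\|y_n-p\|^2\le\|x_n-p\|^2-\|f_n\|^2+\alpha_nR^2.$$
We also have
$$\|x_{n+1}-p\|^2=\beta_n\|x_n-p\|^2+\gamma_n\|Sy_n-p\|^2-\beta_n\gamma_n\|w_n\|^2.$$
Hence
$$\gamma_n\ell_n\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+\gamma_n\alpha_nR^2.\tag{3.2}$$

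*Step 2. Comparison of two arbitrary iterates.* We have $\|y_n-u_n\|\le2R\alpha_n$ and $u_n-Sy_n=w_n-f_n$. Apply (2.1) to $y_i,y_j$, and use
$$\|u_i-u_j\|^2=\|x_i-x_j\|^2-\|f_i-f_j\|^2-2\langle u_i-u_j,f_i-f_j\rangle.$$
This yields
$$2\langle x_i-x_j,w_i-w_j\rangle\ge\|w_i-w_j\|^2+\|f_i-f_j\|^2-2\langle w_i-f_i,w_j-f_j\rangle-\eta_{ij},\tag{3.3}$$
where
$$\eta_{ij}=KR^2(\alpha_i+\alpha_j)+2\max\{0,-\langle u_i-u_j,f_i-f_j\rangle\}.\tag{3.4}$$
Expanding the squares and then using (3.3), we get
$$\begin{aligned}&\frac{\|x_i-x_{j+1}\|^2-\|x_{i+1}-x_{j+1}\|^2}{\gamma_i}+\frac{\|x_{i+1}-x_j\|^2-\|x_{i+1}-x_{j+1}\|^2}{\gamma_j}\\&\quad=2\langle x_i-x_j,w_i-w_j\rangle-\gamma_i\|w_i\|^2-\gamma_j\|w_j\|^2+2(\gamma_i+\gamma_j)\langle w_i,w_j\rangle\\&\quad\ge\ell_i+\ell_j-4\langle f_i,f_j\rangle+\langle w_i,q_j\rangle+\langle w_j,q_i\rangle-\eta_{ij}.\end{aligned}$$

Let $2\le M\le n$. Since $\langle f_i,f_j\rangle\le\sqrt{\ell_i\ell_j}$, the points $X_i=x_{n+1-i}$, $0\le i\le M$, satisfy (2.5) with the data $\gamma_{n-i},\ell_{n-i},q_{n-i}$, and with $W_i=w_{n-i}$. Here $D(M)\le4R^2$, and $L(M)$ is bounded by summing (3.2). Lemma 2.6 gives
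$$\|f_n\|^2+\|w_n\|^2\le K\Big[\frac{R^2}{\log M}\Big(1+\sum_{n-M<k\le n}\alpha_k\Big)+M\max_{n-M<i,j\le n}\eta_{ij}\Big].\tag{3.5}$$

*Step 3. Proof of (i).* Take $M=\lceil N^{1/3}\rceil$, so that $2\le M\le N$. For $n-M<i,j\le n$ we have $|r_i/r_j-1|\le2M/N$. By (2.2),
$$\langle u_i-u_j,f_i-f_j\rangle\ge\Big(\frac{r_i}{r_j}-1\Big)\langle u_i-u_j,f_j\rangle\ge-\frac{8R^2M}N.$$
Thus $M\eta_{ij}\le KR^2N^{-1/3}$, and (3.5) gives $\|f_n\|+\|w_n\|\le KR/\sqrt{\log N}$.

To pass from $Sy_n$ to $Sx_n$, note that (1.1) implies
$$\sqrt2\,\|Sx_n-Sy_n\|\le\|Sx_n-y_n\|+\|w_n\|\le\|Sx_n-Sy_n\|+\|y_n-Sy_n\|+\|w_n\|.$$
It follows that
$$\rho_n\le K(\|f_n\|+\|w_n\|+R\alpha_n),\tag{3.6}$$
and this proves (3.1).

*Step 4. Proof of (ii).* Take $p=P_\Omega u$, and put $s_n=\|x_n-p\|^2$ and $\theta_n=\gamma_n\alpha_n$. Then $\sum\theta_n=\infty$. From $\|y_n-p\|^2\le(1-\alpha_n)s_n+2\alpha_n\langle u-p,y_n-p\rangle$ we get
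$$s_{n+1}\le(1-\theta_n)s_n+2\theta_n\langle u-p,y_n-p\rangle.\tag{3.7}$$
Suppose that $\bar s=\limsup s_n>0$. The set
$$\Gamma=\{n:s_{n+1}>s_n-\theta_n\bar s/2\}$$
is infinite, because $\sum\theta_n=\infty$. For $n\in\Gamma$, inequality (3.7) forces $\theta_n>0$, and (3.7) and (3.2) give
$$s_n\le\frac{\bar s}2+2\langle u-p,y_n-p\rangle,\qquad\|f_n\|^2\le2R^2\alpha_n.\tag{3.8}$$

Since $s_{n+1}\le s_n$ for $n\notin\Gamma$, there are $n_k\in\Gamma$ with $n_k\to\infty$ and $s_{n_k+1}\to\bar s$. By (3.2), $s_n\ge s_{n+1}-\alpha_nR^2$. Induction on $i$ therefore shows that $s_{n_k-i}\to\bar s$ for every fixed $i\ge0$. Using (3.2) again, we find that $f_{n_k-i}\to0$ for every such $i$.

For fixed $M$, (3.4) and (3.5) now give $\limsup_k\|w_{n_k}\|^2\le KR^2/\log M$. As $M$ is arbitrary, $w_{n_k}\to0$, and so $y_{n_k}-Sy_{n_k}\to0$.

Pass to a subsequence with $y_{n_k}\rightharpoonup v$. Then $v\in\operatorname{Fix}(S)$ by Lemma 2.1. Also $u_{n_k}\rightharpoonup v$, and $f_{n_k}/r_{n_k}\to0$ by (3.8). Hence $v\in EP(F)$ by Lemma 2.2. Thus $\langle u-p,v-p\rangle\le0$, and (3.8) gives $\bar s\le\bar s/2$. This contradiction proves that $x_n\to p$. ∎

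Under the hypotheses of [16, Theorem 3.1], the sequence $r_n$ has a positive limit. So part (ii) applies, and part (i) applies with some $N=N(n)\to\infty$ that depends only on the parameters.

We now consider parameters satisfying, for some $\Lambda>0$,
$$r_n=r>0,\quad0\le\beta_n\le b<1,\quad\alpha_n\in(0,1),\quad\alpha_n\to0,\quad0\le\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le\Lambda.\tag{3.9}$$
The weights $\alpha_n=(n+1)^{-\theta}$ with $0<\theta\le1$ are examples.

**Theorem 3.2.** *Assume (3.9). There is $c=c(b,\Lambda)>0$ such that, for every sufficiently large $n$, one can find a finite-dimensional space $H=C$, a nonspreading mapping $S$, a bifunction $F(x,y)=r^{-1}\langle Ax,y-x\rangle$ with $A$ linear and skew-adjoint and $\|A\|\le1$, and points $u,x_1$ in the closed unit ball, for which $0\in\Omega$ and the iteration (1.2) satisfies*
$$\|x_n-T_rx_n\|\ge\frac c{\sqrt{\log(1/\alpha_n)}}.$$

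*Proof.* Such a bifunction satisfies (A1)–(A4), and $T_r=(\mathrm{Id}+A)^{-1}$. Put $\gamma_i=1-\beta_i$, $\delta=\alpha_n$ and $m=\lfloor1/(2\Lambda\delta)\rfloor$. For large $n$, (3.9) gives $1\le m<n$ and
$$\alpha_i\ge\delta\quad(i\le n),\qquad\alpha_i\le2\delta\quad(n-m\le i\le n).\tag{3.10}$$
Implied constants in this proof depend only on $b$ and $\Lambda$.

We shall prescribe $A$, $u$ and $x_1,\dots,x_{n+1}$ on four orthogonal blocks. Put
$$y_i=\alpha_iu+(1-\alpha_i)(\mathrm{Id}+A)^{-1}x_i,\qquad z_i=x_i+\frac{x_{i+1}-x_i}{\gamma_i}\qquad(1\le i\le n),$$
and $y_0=z_0=0$. Let $\Delta_{ij}$ be the quantity $\Delta$ for the pairs $(y_i,z_i)$ and $(y_j,z_j)$. It is the sum of the contributions of the blocks. We want the $y_i$ to be distinct and all the $\Delta_{ij}$ to be nonnegative.

*Step 1. The main block.* On the space $E\oplus\mathbb R^2$ of Lemma 2.7, take $A=0\oplus A_0$, $u=0$ and
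$$x_i=\lambda_i\hat x_i,\qquad\lambda_i=\frac{\max\{i-n+m,0\}}{m\sqrt{\log(1/\delta)}}.$$
In this block,
$$y_i=(1-\alpha_i)\lambda_i\hat y_i,\qquad z_i=\lambda_i\hat z_i+\frac{\lambda_{i+1}-\lambda_i}{\gamma_i}\hat x_{i+1}.$$
By properties 1 and 3, $\lambda_i\|\hat z_i\|\le\lambda_i\|\hat y_i\|\le\lambda_i\|\hat x_i\|=O(1)$. By property 3 and (3.10), the pair $(y_i,z_i)$ differs from $(\lambda_i\hat y_i,\lambda_i\hat z_i)$ by $O(\delta)$.

Properties 1 and 2 and identity (2.4) show that $\Delta\ge0$ for any two of the pairs $(\lambda_i\hat y_i,\lambda_i\hat z_i)$ and $(0,0)$. So this block contributes at least $-K_1\delta$ to every $\Delta_{ij}$, for some $K_1=K_1(b,\Lambda)>0$.

*Step 2. Two compensating blocks.* On a second copy of $\mathbb R^2$, take $A=A_0$, $u=0$ and $x_i=v$ for all $i$, where $\|v\|^2=2K_1\delta$. For $i\ge1$ we have $z_i=v$, and (2.15) gives
$$\|y_i-z_i\|^2=\tfrac12(1+\alpha_i^2)\|v\|^2\ge K_1\delta.$$
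By (2.3), this block contributes at least $2K_1\delta$ to $\Delta_{ij}$ for $i,j\ge1$. By (2.4), it contributes at least $-2K_1\delta$ to $\Delta_{i0}$.

On a copy of $\mathbb R$, take $A=0$, $u=1+2K_1$ and $x_i=1$. Then $z_i=1$ and $y_i=1+2K_1\alpha_i$ for $i\geq 1$. The contribution to $\Delta_{ij}$ is nonnegative for $i,j\ge1$. The contribution to $\Delta_{i0}$ is $y_i^2-1\ge4K_1\delta$.

The first three blocks together therefore give $\Delta_{ij}\ge K_1\delta$ whenever $0\le i<j\le n$.

*Step 3. Definition of $S$.* On $\mathbb R^{n+1}$, take $A=0$ and $u=0$, and let $x_i$ be $\varepsilon$ times the $i$th unit vector. Since $\alpha_i<1$, the points $y_0,\dots,y_n$ of the full space $H$ are now distinct. For small $\varepsilon\in(0,1)$, all the $\Delta_{ij}$ remain nonnegative.

By Lemma 2.3, there is a nonspreading $S:H\to H$ with $Sy_i=z_i$ for $0\le i\le n$. Then $0\in\Omega$, and the iteration (1.2) started at $x_1$ produces the prescribed points. The main block gives
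$$\|x_n-T_rx_n\|\ge\lambda_n\|\hat x_n-\hat y_n\|\ge\big(8\sigma_*\log(1/\delta)\big)^{-1/2}.$$
Finally, $\|u\|$ and $\|x_1\|$ are $O(1)$. Replacing $u$, $x_1$ and $S$ by $tu$, $tx_1$ and $tS(\cdot/t)$ multiplies all iterates by $t$. A suitable $t=t(b,\Lambda)>0$ completes the proof. ∎

The two theorems have the following consequences.

**Corollary 3.3.** *Assume (3.9). Let $\rho_n^*$ be the supremum of $\rho_n$ over all $H,C,F,S,u,x_1$ as in Theorem 3.1 for which $u$ and $x_1$ lie within distance $1$ of a common point of $\Omega$. There are positive constants $c_1,c_2$, depending only on $b$ and $\Lambda$, such that for all large $n$*
$$\frac{c_1}{\sqrt{\log(1/\alpha_n)}}\le\rho_n^*\le\frac{c_2}{\sqrt{\log(1/\alpha_n)}}.$$

*Proof.* The lower bound is Theorem 3.2. By (3.10), Theorem 3.1(i) applies with $N=\lfloor1/((2+2\Lambda)\alpha_n)\rfloor$, which gives the upper bound. ∎

The order cannot be improved by allowing the constant to depend on the problem.

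**Corollary 3.4.** *Assume (3.9), and let $\varepsilon_n>0$ tend to zero. There is a single problem as in Theorem 3.1, in a separable Hilbert space, for which*
$$\limsup_{n\to\infty}\frac{\rho_n\sqrt{\log(1/\alpha_n)}}{\varepsilon_n}=\infty.$$

*Proof.* Choose large indices $n_1<n_2<\cdots$ with $\varepsilon_{n_j}\le4^{-j}$. Scale the example of Theorem 3.2 for $n_j$ by $2^{-j}$, and form the orthogonal sum of these examples. The sum is well defined because $\|S_jx\|\le\|x\|$ and $\|A_j\|\le1$. It inherits (1.1) and (A1)–(A4), and the iteration acts separately on each summand. At $n=n_j$ the displayed quotient is therefore at least $c\,2^j$. ∎

**Remark 3.5.** Quasi-nonexpansiveness and demiclosedness alone give no uniform rate. Assume (3.9), and take $C=[0,1]$, $F=0$, $u=x_1=1$ and $Sx=(1-\varepsilon)x$ with $0<\varepsilon<1$. Each step of (1.2) is a strictly increasing affine contraction, and the fixed points of these contractions are less than $1$ and nonincreasing in $k$. Hence $x_k$ decreases strictly, and $y_k\ge x_k>x_n\ge1-n\varepsilon$ for $k<n$. Now redefine $S$ at the single point $x_n$ by $Sx_n=0$. The new mapping is quasi-nonexpansive and has the demiclosedness property of Lemma 2.1. The first $n$ iterates are unchanged, but $\rho_n\ge1-n\varepsilon$.

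**Remark 3.6.** The logarithmic rate concerns the residual at a prescribed step. It is not a bound on $\|x_n-P_\Omega u\|$, and most iterates may have much smaller residuals. Indeed, if $\beta_k\ge a>0$ in Theorem 3.1(i), then (3.2) and (3.6) show that the mean of $\rho_k^2$ over $n-N<k\le n$ is at most $KR^2/(aN)$.
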